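# Noise-Induced Complexity without Closure: From Rest through Chaos to Spiking in a FitzHugh–Nagumo Ensemble near the Singular Hopf Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the thermodynamic limit of globally coupled excitable FitzHugh–Nagumo elements with independent white noise in the recovery variables. We assume that the coupling strength $\gamma$ exceeds 1, that the ratio $\epsilon$ of time scales is small, and that the noise intensity and the distance to the Hopf point are both of order $\epsilon$. In this regime we find three explicit noise thresholds, without any closure hypothesis. Below the first, every solution with finite moments tends to the stationary distribution. Every solution which does not tend to it ends in subthreshold oscillations between the first two thresholds, and in uninterrupted spiking above the third. Throughout the remaining window there are chaotic invariant sets, with topological entropy at least of order $\log(1/\epsilon)$. The third threshold, when finite, is approached through an inverse period-adding sequence. All thresholds are finite for $\gamma\le5/2$ and infinite for $\gamma\ge4$.

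**Independent noise can make a population of resting neurons fire together, and simulations show that the collective firing can be chaotic. The usual explanation replaces the distribution of the population by a Gaussian. This is hard to justify, because the firing pattern reacts to minute perturbations. For sufficiently strongly coupled elements close to the onset of oscillation, we derive the route from rest to spiking from the exact mean-field equation. Each collective spike broadens the distribution of the recovery variable, and a broader ensemble is harder to excite. The variance thus serves as an adaptation variable which no single element possesses.**

## I. Introduction

Zaks, Sailer, Schimansky-Geier and Neiman [1] simulated large ensembles of excitable FitzHugh–Nagumo elements. As the noise grew, the mean field passed from rest to subthreshold oscillations, then to irregular spiking, and then to regular spiking. In a five-dimensional Gaussian closure they found a canard explosion of a chaotic attractor and an inverse period-adding sequence. They conjectured that these details of the transition remain relevant for the ensemble itself.

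Rigorous work on noise-induced collective rhythms goes back to Scheutzow [2]. For mean-field FitzHugh–Nagumo equations, stability is known at weak coupling [3] and concentration at strong coupling [4]. Luçon and Poquet [5] constructed a locally stable noise-induced cycle, with noise in the voltage, when the local dynamics is slow compared with the coupling. Their reduced system is planar. Faugeras and Veltz [6] recently proved center-manifold and linearized-stability theorems and computed bifurcation diagrams numerically. Touboul, Krupa and Desroches [7] found noise-induced canards and mixed-mode oscillations in Wilson–Cowan networks, where the equations for the means close exactly. None of these results covers the transition described in [1].

Here we prove that this transition occurs in the exact thermodynamic limit, for coupling $\gamma>1$ and weak noise near the singular Hopf point. Section II states the results. Section III shows that every solution eventually obeys the cumulant equations up to a controlled error. Section IV analyzes one oscillation, using only the size of that error. Section V contains the proofs of the theorems.

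Several tools are borrowed. Comparison with a Gaussian process driven by the same noise is used in [5]. The first integral near the fold and the canard value $a=1-\epsilon/8$ are classical [8]. This integral was used to count small oscillations in [9]. Canards are a known source of chaos in forced oscillators [10], and our construction by nested intervals is a topological horseshoe argument [11].

## II. Thermodynamic limit: the results

Put $f(x)=x-x^3/3$. For infinitely many elements, the ensemble of [1] is described by

$$\epsilon\,dX=[f(X)-Y+\gamma(m-X)]\,dt,\qquad dY=(X+a)\,dt+\sqrt{2T}\,dW,\qquad m=\mathbb EX.\tag{1}$$

Initial laws are taken in the set $\mathcal P$ of laws with finite moments of all orders. The drift is polynomial and one-sided Lipschitz in the state, and Lipschitz in the law. Hence (1) has a unique global solution [12]. Driving two solutions by the same noise shows that the flow is Lipschitz in each Wasserstein distance $\mathcal W_p$, $p\ge2$, on bounded time intervals. Convergence and entropy refer to $\mathcal W_2$.

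Throughout the paper we assume

$$\gamma>1,\qquad a=1+\alpha\epsilon,\qquad T=\tau\epsilon,\qquad \alpha,\tau>0.\tag{2}$$

We write $\delta=\sqrt\epsilon$, $L=\log(1/\epsilon)$, $n=\mathbb EY$ and $q(m)=\gamma-1+m^2$. We shall use the Gaussian initial laws

$$\mu^\nu:\qquad X(0)=-\tfrac65,\quad Y(0)\sim\mathcal N\big(f(-\tfrac65),\,\nu T\big),\qquad 0\le\nu\le3\gamma+9.$$

An *oscillation* is a maximal bounded time interval on which $m>-1$. Its *peak* $M$ is the maximum of $m$ on that interval. The oscillation is a *spike* if $M>1$, and is *minor* if $M\le-1+2\sqrt{\epsilon L}$.

The thresholds are defined through singular loops $\Gamma_M$, $-1\le M\le2$, on the cubic $n=f(m)$. The loop $\Gamma_M$ starts at $m=-1$ and climbs the middle branch to the level $f(M)$. If $M\le1$, it then jumps to the left branch. If $M>1$, it jumps to $m=M$, follows the right branch to $m=1$, and jumps to $m=-2$. In both cases it returns along the left branch. On the branches we solve

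$$(1-m)\dot m=1,\qquad \dot V=2-2V/q(m),\tag{3}$$

keeping $V$ unchanged at jumps. One circuit defines an increasing affine map $V\mapsto R_M(V)$, given by quadratures. For $M>-1$ it is a contraction, with fixed point $\bar V_M$. Set

$$\tau_0=\frac{2\gamma^2\alpha}{(4-\gamma)_+},\qquad \tau_1=\frac{2\gamma^2(\alpha+\frac18)}{(4-\gamma)_+},\qquad \theta_M=\frac{2\gamma^2(\alpha+\frac18)}{(4-\bar V_M)_+},\qquad \tau_2=\theta_2,$$

where a zero denominator gives $+\infty$. Lemma 7 shows that $\gamma<\bar V_M\le\bar V_2<\gamma+3/2$. Thus $\tau_0<\tau_1<\theta_M\le\tau_2$ for $\gamma<4$, and $\tau_2$ is finite for $\gamma\le5/2$.

**Theorem 1 (the route to spiking).** *Assume (2), with $\gamma,\alpha$ and $\tau\notin\{\tau_0,\tau_1,\tau_2\}$ fixed. There are $c,C>0$ such that the following holds for all sufficiently small $\epsilon$. Equation (1) has a unique stationary law $\mu_*\in\mathcal P$.*

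*(a) If $\tau<\tau_0$, every solution converges to $\mu_*$.*

*If $\tau>\tau_0$, no solution starting from a law $\mu^\nu$ converges to $\mu_*$. Every solution which does not converge to $\mu_*$ performs, after a transient, an infinite sequence of oscillations. Their starting times $t_j$ and peaks $M_j$ behave as follows.*

*(b) If $\tau_0<\tau<\tau_1$, then $M_j+1$ and $t_{j+1}-t_j$ lie in $[c\sqrt\epsilon,C\sqrt\epsilon]$ for all large $j$.*

*(c) If $\tau_1<\tau<\tau_2$, then $\limsup M_j\ge-1+c$ and $\liminf M_j\le2-c$.*

*(d) If $\tau>\tau_2$, then $M_j=2+o(1)$ and $t_{j+1}-t_j=3+o(1)$ for all large $j$.*

Here and below, $o(1)$ refers to $\epsilon\to0$. Constants and error terms do not depend on the solution, although the length of the transient does.

**Theorem 2 (chaos of every amplitude).** *Assume (2), with $\gamma,\alpha,\tau$ fixed. Let $\mathcal M\subset(-1,2)$ be a compact interval of positive length, and let $\tau_1<\tau<\theta_M$ for some $M\in\mathcal M$. There are $0<c_1<c_2$ and $c>0$ such that the following holds for small $\epsilon$.*

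*For every sequence of integers $k_i\in[c_1/\sqrt\epsilon,\,c_2/\sqrt\epsilon]$, some law $\mu^\nu$ produces exactly $k_1$ minor oscillations, then one oscillation with peak in $\mathcal M$, then exactly $k_2$ minor oscillations, and so on. The time-one map of (1) has a compact forward-invariant set with topological entropy at least $c\log(1/\epsilon)$.*

With $\mathcal M$ close to 2, this gives chaotic spiking for every $\tau\in(\tau_1,\tau_2)$. For $\gamma<4$, each $\mathcal M$ is admissible when $\tau$ is slightly above $\tau_1$. So chaotic sets of all amplitudes, with and without spikes, appear at the same threshold.

**Theorem 3 (inverse period adding).** *Assume (2), with $\gamma,\alpha$ fixed and $\tau_2<\infty$. Put $\rho=\gamma^2/(\gamma+3)^2$ and $d=4(\bar V_2/\gamma-1)\sqrt{2\epsilon L}$. Fix an integer $k\ge1$ and a number $\sigma$, and choose $\tau$, so that*

$$\frac{k-1}2<\sigma-\frac{\rho\,(k+\frac12)}{1-\rho}<\frac k2,\qquad \tau=\frac{2\gamma^2(\alpha+\frac18)}{4-\bar V_2+\sigma d}.$$

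*For small $\epsilon$, there is a nonempty $\mathcal W_6$-open subset of $\mathcal P$ whose solutions alternate forever between exactly $k$ minor oscillations and one spike.*

These windows are disjoint, and $k$ decreases from one to the next as $\tau$ grows towards $\tau_2$.

## III. Gaussian approximation: control of the error

The estimates of Sections III and IV are locally uniform in $\tau$.

### A. Contraction of the ensemble

Put $\xi=X-m$ and $\eta=Y-n$. Denote their second moments by $D_x,D_y,D_{xy}$, and $L^p$ norms by $\|\cdot\|_p$. We repeatedly meet the system

$$\epsilon\dot y_1=-Qy_1-y_2+g,\qquad\dot y_2=y_1,\qquad Q(t)\ge\gamma-1.\tag{4}$$

For $b\ge0$ below a fixed small constant, $e=y_2^2+\epsilon y_1^2+2\epsilon by_1y_2$ is comparable to $y_2^2+\epsilon y_1^2$. Differentiation and Young's inequality give

$$\dot e\le(-b+2b^2Q)e+Cg^2,\qquad \epsilon\tfrac d{dt}|y_1|\le-(\gamma-1)|y_1|+|y_2|+|g|.\tag{5}$$

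**Lemma 1.** *For each $p\ge2$, every solution eventually satisfies $|m|+|n|\le C$ and $\|(\xi,\eta)\|_p\le C_p\delta$. If bounds of this form hold initially, they hold for all $t\ge0$ with larger constants.*

*Proof.* Introduce a noiseless element driven by the true mean field:

$$\epsilon\dot{\bar x}=f(\bar x)-\bar y+\gamma(m-\bar x),\qquad\dot{\bar y}=\bar x+a,\qquad(\bar x,\bar y)(0)=(m,n)(0).$$

Suppose that $|\bar x|\le K$ on $[t_0,t_1]$, where $K\ge1$. The difference $y=(X-\bar x,Y-\bar y)$ solves (4) with $g=0$, with noise added to $y_2$, and with $Q\le C(K^2+y_1^2)$.

Put $\psi=\tanh(y_2/K^2)$ and $e=y_2^2+\epsilon y_1^2+2\epsilon by_1\psi$. We have

$$2bQ|y_1\psi|\le Qy_1^2+b^2Q\psi^2,\qquad Q\psi^2\le C(y_2\psi+y_1^2).$$

So for small $b>0$ the generator $\mathcal L$ satisfies, with constants independent of $K$,

$$\mathcal Le\le-c(y_1^2+y_2\psi)+3T\le-c\min(e/K^2,\sqrt e)+3T.$$

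Let $s_0=K\sqrt T$, $\varrho=(e+s_0^2)^{1/2}$ and $\Phi=\exp(\varrho/s_0)$. Then $\mathcal L\varrho\le\mathcal Le/(2\varrho)$ and $|\partial_{y_2}\varrho|\le C$, so

$$\mathcal L\Phi\le K^{-2}\big[C-c\min(\varrho/s_0,\,T^{-1/2})\big]\Phi\le K^{-2}(C'-\Phi)$$

for small $T$. Conditioning on the state at time $t_0$ gives $\mathbb E\exp((\varrho_t-\chi_t)/s_0)\le C$, where $\chi_t=(\varrho_{t_0}-s_0(t-t_0)/K^2)_+$. Together with the second inequality in (5), this yields

$$\sup\|y\|_p\le C_p(K\delta+\|y(t_0)\|_p),\qquad\limsup\|y\|_p\le C_pK\delta\quad\text{if }t_1=\infty.\tag{6}$$

It remains to bound $K$. Suppose $|m-\bar x|\le\Lambda$. The function

$$\ell=\bar y^2+\epsilon(\bar x+a)^2+2\epsilon(\bar x+a)\tanh\bar y$$

satisfies $\dot\ell\le C(1+\Lambda^{4/3})-c\sqrt\ell$. Hence $|\bar y|\le C(1+\Lambda^{4/3})$, and the fast equation gives $|\bar x|\le C(1+\Lambda^{4/9})$. Both bounds hold up to terms controlled by the initial values, which disappear as $t\to\infty$.

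By (6) we may take $\Lambda=C(K\delta+\|y(0)\|_2)$. Since $4/9<1$, the optimal $K$ on $[0,t_1]$ is bounded in terms of the initial second moments alone. The same argument with upper limits bounds $\limsup(|\bar x|+|\bar y|)$ independently of the solution. Now apply (6). ∎

**Lemma 2.** *Every solution eventually satisfies $m\ge-5/2$ and, with $q=q(m)$,*

$$\begin{aligned}\epsilon\dot m&=f(m)-n-mD_x+O(\epsilon^2),&\dot n&=m+a,\\ \epsilon\dot D_x&=-2qD_x-2D_{xy}+O(\epsilon^2),&\dot D_y&=2(D_{xy}+T),\\ \epsilon\dot D_{xy}&=-qD_{xy}-D_y+O(\epsilon^2).\end{aligned}\tag{7}$$

*For initial laws within $\mathcal W_6$-distance $\epsilon$ of some $\mu^\nu$, this holds from $t=0$.*

*Proof.* The centered variables obey

$$\epsilon\dot\xi=-q\xi-\eta-m(\xi^2-D_x)-\tfrac13(\xi^3-\mathbb E\xi^3),\qquad d\eta=\xi\,dt+\sqrt{2T}\,dW.\tag{8}$$

By Lemma 1 the nonlinear terms are $O(\epsilon)$ in $L^2$. Drop them and keep the same noise. As $q$ is deterministic, centered Gaussian initial data then give a centered Gaussian process.

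The difference between this process and $(\xi,\eta)$ solves (4) with bounded $Q$ and $\|g\|_2\le C\epsilon$. By (5) it is eventually $O(\epsilon)$ in $L^2$. Near $\mu^\nu$ we can arrange this from $t=0$. Third moments of a centered Gaussian vanish, so those of $(\xi,\eta)$ are $O(\epsilon^2)$. So are the fourth moments and $\epsilon D_x$. Itô's formula now gives (7).

Finally, if $n\ge1$, then $m$ falls below $-2$ in time $O(\epsilon)$ and stays there, so $n$ decreases. Thus eventually $n\le2$, and then $m\ge-5/2$ because $f(-5/2)>2$. Near $\mu^\nu$ both bounds hold from the start. ∎

From now on these transients are discarded.

### B. Governing equations near the fold

Define

$$V=\frac{D_y}T,\qquad x=m+1=\delta u,\qquad \epsilon v=n+\frac23-\frac{TV}{\gamma^2},\qquad w=f(m)-n,\qquad Z=1+u^2+|v|.$$

A prime denotes differentiation with respect to $s=t/\delta$.

**Lemma 3.** *After a further time $\delta$,*

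$$\begin{aligned}u'&=u^2-v+\delta(Au-u^3/3)+O(\delta^2Z),\\ v'&=u+\delta B+O(\delta^2Z^{1/2}),\\ V'&=\delta(2-2V/\gamma)+O(\delta^2Z^{1/2}),\end{aligned}\tag{9}$$

*where $A=\tau V(4-\gamma)/\gamma^3$ and $B=\alpha+2\tau(V-\gamma)/\gamma^3$. Moreover,*

$$\int_t^{t+1}\Big(|w|+\big|\dot V-2+2V/q\big|\Big)\le C\delta.\tag{10}$$

*Proof.* Put $e_1=D_{xy}+D_y/q$ and $e_2=D_x-D_y/q^2$. By (7),

$$\epsilon\dot e_1=-qe_1+O(\epsilon^2(1+|\dot m|)),\qquad\epsilon\dot e_2=-2qe_2-2e_1+O(\epsilon^2(1+|\dot m|)).\tag{11}$$

The function $z=\epsilon Z$ is bounded, and (7) gives $\epsilon|\dot m|\le Cz$ and $\epsilon|\dot z|\le Cz^{3/2}$. Thus $z^{-1/2}$ is Lipschitz in $t/\epsilon$, and $z(t-\epsilon\theta)\le(1+C\theta)^2z(t)$ for $\theta\ge0$. Variation of constants in (11) gives $e_1,e_2=O(\epsilon z)$. Therefore

$$-mD_x=\frac{TV}{\gamma^2}\Big(1+\frac{4-\gamma}\gamma x\Big)+O(\epsilon z),\qquad\dot V=2-\frac{2V}q+\frac{2e_1}T.$$

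Since $f(m)=-2/3+x^2-x^3/3$, we obtain (9).

Next, multiply the first equation of (7) by $\dot m$ and integrate $n\dot m$ by parts. This gives $\int_t^{t+1}\epsilon\dot m^2\le C$, hence $\int_t^{t+1}\epsilon|\dot m|\le C\delta$. Estimate (10) follows from (7) and (11). ∎

## IV. Oscillations of the mean field: geometry of phase space

### A. Passage near the fold

At $\delta=0$, system (9) has the first integral

$$H=e^{-2v}(v-u^2+\tfrac12).$$

Its maximum is $1/2$, attained at the origin. The levels $0<h<1/2$ are closed orbits, with periods $P(h)$. The level $0$ is a parabola. Set

$$\lambda(V)=4B-2A=4\alpha+\frac{2\tau}{\gamma^2}(V-4),\qquad V_*=4-\frac{2\gamma^2(\alpha+\frac18)}\tau,$$

so that $\lambda(V)+\frac12=2\tau(V-V_*)/\gamma^2$. The thresholds have the following meaning:

$$\tau<\tau_0\iff\lambda(\gamma)>0,\qquad\tau<\tau_1\iff V_*<\gamma,\qquad\tau<\theta_M\iff V_*<\bar V_M.$$

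The corrected integral $G=H+\delta(u^3/3-2Bu)e^{-2v}$ satisfies, by direct differentiation along (9),

$$G'=\delta u^2\big[(\lambda(V)+\tfrac12)e^{-2v}-H\big]+O(\delta^2Z^3e^{-2v}).\tag{12}$$

On the unperturbed orbit $H=h$, let $I(h)=\oint u^2e^{-2v}ds$ and $J(h)=h\oint u^2ds$. For $h\le0$, let $I$ be the integral over the parabola and let $J=0$. Define

$$F(h,V)=(\lambda(V)+\tfrac12)I(h)-J(h)=\oint\big(\lambda(V)+\tfrac23u^2\big)u^2e^{-2v}ds.\tag{13}$$

The two expressions agree because $\oint(u^3e^{-2v})'ds=0$.

Fix a small $r>0$ and let $\mathcal O=\{H>1/2-r\}$. Constants in this section may depend on $r$.

**Lemma 4.** *As long as an orbit avoids $\mathcal O$, it keeps crossing $u=0$, alternately upwards with $v<0$ and downwards with $v>0$. The crossings are uniformly transversal. Between consecutive crossings, $v$ is monotone up to $O(\delta)$, and the $s$-time spent in $v_1\le v\le v_2$, where $v_1\ge-1$, is at most $C(1+\sqrt{2+v_2}-\sqrt{2+v_1})$.*

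*Proof.* Consider the strip $|u|\le c_0(1+|v|)^{1/2}$ with $c_0$ small. In its part outside $\mathcal O$ we have $|v|\ge c$ and $|u'+v|\le|v|/2$, since $\delta u$ is bounded. There $u/(1+|v|)^{1/2}$ moves in the direction of $-v$ with speed at least $c$. Outside the strip, $v'=u+O(\delta)$ has the sign of $u$ and modulus at least $c(1+|v|)^{1/2}$. The assertions follow because the orbit is bounded. ∎

A *passage* is the arc between two consecutive downcrossings. Passage $j$ contains one upcrossing, at time $t_j$, which starts oscillation $j$. Put $V_j=V(t_j)$. For initial laws near $\mu^\nu$, the arc up to the first downcrossing also counts as a passage.

The *core* of a passage is the maximal subarc around the upcrossing which lies in the box

$$\mathcal B=\{-1\le v\le L,\ |u|\le2\sqrt L\}.$$

Let $h_j^-$ and $h_j^+$ be the values of $G$ at the beginning and end of the core. The passage is an *arrival* if $|h_j^-|\le\delta^3$.

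**Lemma 5.** *Suppose passage $j$ starts with $H\le1/2-2r$. Then it avoids $\mathcal O$, $h_j^-\ge-\delta^3$, and*

$$h_j^+=h_j^-+\delta\,(F(h_j^-,V_j)+o(1)).\tag{14}$$

*(i) If $h_j^+\ge\delta^3$, oscillation $j$ is minor, $h_{j+1}^-=h_j^+$, and $t_{j+1}-t_j=\delta P(h_j^+)(1+o(1))$. Otherwise passage $j+1$ is an arrival. If $h_j^+\le-\delta^3$, the core ends on the right side of $\mathcal B$.*

*(ii) If $h_j^\pm\to0$, the corresponding half of the core takes $s$-time $(2+o(1))\sqrt{v^\sharp}$, where $v^\sharp=\min(L,\frac12\log(1/|h_j^\pm|))$.*

*(iii) If $h_j^-=O(\delta^2\sqrt L)$ and $V_j-V_*=O(\delta\sqrt L)$, then*

$$h_j^+=h_j^-+\delta(\lambda(V_j)+\tfrac12)I(0)+o(\delta^2\sqrt L).$$

*Proof.* **Ends of the core.** For large $v$, the curve $u=-\sqrt{2v}$ cannot be crossed leftwards, since $u'\ge v-C$ on it. So a passage which starts above $\mathcal B$ enters through the top, where $|G|\le CL^2\delta^4$. At a downcrossing $G=H>0$. Hence $h_j^-\ge-\delta^3$.

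In $\mathcal B$, (12) gives $|G'|\le C\delta L^2e^{-2v}$, and by Lemma 4 the time spent there is $O(\sqrt L)$. Thus $H$ changes by $O(\delta L^3)$. The orbit therefore reaches neither $\mathcal O$ nor the bottom of $\mathcal B$, where $H<-1$. On the left side $u'>0$. So the core ends at the downcrossing, on the top, or on the right side.

In the last case the inequalities $v\le u^2/4$ and $u'\ge u^2/20$ persist until $m=1$. This takes $t$-time $O(\delta)$. Afterwards $m\ge1$ as long as $n\le0$. Hence, in both of the last two cases, the next downcrossing has $v\ge L-1$ and the next passage is an arrival.

**Shape of the core.** As one moves along the core away from the upcrossing, $v$ never decreases by more than $O(\delta)$. So $|H-h_j^\pm|\le C\delta L^3e^{-2v}$ on the respective halves, that is,

$$u^2=v+\tfrac12-h_j^\pm e^{2v}+o(1).\tag{15}$$

Since $h_j^\pm\ge-C\delta L^3$, we get $u^2\le v+1$ for $v\le L/5$. Hence $Z\le C(2+v)$ on the whole core. Each half spends bounded time in a layer of unit height. Integrating (12) again, we find $|H-h_j^\pm|\le C\delta(2+v)^3e^{-2v}$. Also $|V-V_j|\le C\delta(2+v)$. With $\int_\pm$ denoting integrals over the two halves, it follows that

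$$h_j^+-h_j^-=\delta(\lambda(V_j)+\tfrac12)\int u^2e^{-2v}ds-\delta\sum_\pm h_j^\pm\int_\pm u^2ds+O(\delta^2).\tag{16}$$

**Limits.** Take any sequence with $\epsilon\to0$ and $h_j^-\to h$. Centered at the upcrossing, the orbit converges locally uniformly to the unperturbed orbit of level $h$. If $h>0$, the core converges to one full period.

If $h=0$, the layer bound makes the tails of the first integral in (16) uniformly small. By (15), each half reaches the height $v^\sharp$, exceeds it by $O(\log v^\sharp)$, and satisfies $u^2=v+O(1)$ below it. This proves (ii). It also gives $\int_\pm u^2ds\le C(v^\sharp)^{3/2}$, so (16) yields (14) and (iii).

The same estimates at $\delta=0$ show that $I$ and $J$ are continuous at $0$, and that

$$P(h)\sim2\sqrt{2\log(1/h)}\qquad(h\to0).\tag{17}$$

Finally, $|G|<\delta^3$ in the part of $\mathcal B$ with $v\ge L-2$, $G<0$ on the right side, and $G>0$ at a downcrossing. Together with (ii) and (17), this gives (i). ∎

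### B. Large loops

**Lemma 6.** *In the setting of Lemma 5, $M_j\le2+o(1)$. Put $M=\min(M_j,2)$. On $[t_j,t_{j+1}]$ the mean $(m,n)$ stays within $o(1)$ of $\Gamma_M$, the durations differ by $o(1)$, and*

$$V_{j+1}=R_M(V_j)+o(1).\tag{18}$$

*If the core ends on the right side of $\mathcal B$ at time $t^*$, then $M_j=2+o(1)$ and*

$$V_{j+1}=R_2(V(t^*))+o(\delta\sqrt L).\tag{19}$$

*Proof.* Take a sequence $\epsilon\to0$. The function $n$ is uniformly Lipschitz. By Lemma 4 it rises once and falls once, up to $o(1)$, and spends time $O(\sqrt\zeta)+o(1)$ in any interval of length $\zeta$.

We have $\epsilon\dot m=f(m)-n+O(\epsilon)$. Once $(m,n)$ is at a fixed distance from the middle branch, it reaches any given neighborhood of the outer branch on that side in time $o(1)$. It remains there as long as that branch exists.

Along a subsequence, the orbit therefore climbs the middle branch up to a limiting level and leaves it. If it leaves to the left, it descends the left branch. If it leaves to the right, it climbs to $n=2/3$, jumps, and then descends. The limit is a loop $\Gamma_M$ with $M=\lim M_j$. Since $\dot n=m+1+o(1)$, the time parametrization converges too. Now (10) gives (18).

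To prove (19), let $m_\pm(n)$ be the outer branches. We use

$$\epsilon\dot w=(1-m^2)(w+O(\epsilon))-\epsilon(m+a).\tag{20}$$

By the proof of Lemma 5, $m$ reaches 1 within time $O(\delta)$ after $t^*$, with $n=-2/3+O(\delta)$. After a further time $O(\epsilon L)$, (20) gives $|w|\le C\delta^{3/2}$ for as long as $m\ge1+\sqrt\delta$. On this part $m=m_+(n)+O(\delta)$, and at its end $n=2/3+O(\delta)$.

While $m\ge0$ we have $\dot n\ge1$, and $\dot m\le-1/(2\delta)$ once $n\ge2/3+\delta$. So $m$ reaches 0 within time $O(\delta)$. After a further time $O(\epsilon L)$, (20) gives $|w|\le C\epsilon$ until $v=L$. On this part

$$m=m_-(n)+O\big(\epsilon(n+\tfrac23)^{-1/2}\big),\qquad\frac{dt}{dn}=\frac1{m_-(n)+1}+O\big(\epsilon(n+\tfrac23)^{-3/2}\big).$$

The integrated errors are $O(\delta)$. By (10), the value of $V$ at $v=L$ is within $O(\delta)$ of its value at the same level on $\Gamma_2$. From there both orbits reach $m=-1$ in time $(2+o(1))\delta\sqrt L$, by Lemma 5(ii) and (3). During this time both satisfy $\dot V=2-2V/\gamma+o(1)$. This proves (19). ∎

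**Lemma 7.** *(i) For $M>-1$ we have $\gamma<\bar V_M\le\bar V_2<\gamma+3/2$. The slope of $R_2$ is $\rho=\gamma^2/(\gamma+3)^2$.*

*(ii) For every solution, $V_j\ge\gamma-C\delta$ in all sufficiently late passages covered by Lemma 5.*

*(iii) For $\gamma<V<4$, the function $M\mapsto R_M(V)$ is not constant on any interval.*

*Proof.* Put $U=V-\gamma+4(n+2/3)/\gamma$. This quantity is continuous at jumps, and along (3)

$$\dot U=\frac2q\Big[x^2\Big(1+\frac{2x}{3\gamma}\Big)-U\Big].$$

The source term is positive for $x\ge-3/2$, $x\neq0$. Hence $R_M(\gamma)>\gamma$. A true solution obeys the same equation up to an error controlled by (10), so $\liminf U\ge-C\delta$. This proves (ii).

On $\Gamma_2$, both branches are parametrized by $y=|m|$ decreasing from 2 to 1. The time element is $(y-1)|dy|$ on the right and $(y+1)|dy|$ on the left. So the period is 3, the time average of $q$ is $\gamma+3/2$, and the slope is $\exp(-\int_1^24y\,dy/q)=\rho$.

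We claim that the periodic solution $V$ on $\Gamma_2$ is minimal at the left fold. Each branch maps $V$ to a convex combination of $V$ and a weighted mean of $q(y)$. The ratio of the right weight to the left weight is proportional to

$$\frac{y-1}{y+1}\exp\int_1^y\frac4q,$$

which increases with $y$. So the right mean is the larger, and the periodic solution is larger at the right fold than at the left. It has no minimum inside a branch, since $\dot V=0$ implies $\ddot V=2V\dot q/q^2<0$ there. The claim follows.

Now $\oint V/q\,dt=3$ bounds $\bar V_2$ by the harmonic mean of $q$, which is less than $\gamma+3/2$. On the middle branch $q\le\gamma$. A solution on $\Gamma_M$ starting at $\bar V_2$ therefore joins $\Gamma_2$ with a value at most $\bar V_2$. By the claim and comparison, $R_M(\bar V_2)\le\bar V_2$. This proves (i).

The function in (iii) is continuous, and analytic on $(-1,1)$ and on $(1,2)$. For $M$ slightly above $-1$, we have $R_M(V)<V=R_{-1}(V)$. For $M$ slightly below 2, the loop $\Gamma_M$ reaches $m=M$ with a value below $V$, whereas $\Gamma_2$ passes that point with a value above $V$. Hence $R_M(V)<R_2(V)$. So neither analytic piece is constant. ∎

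## V. Increasing noise: proofs of the theorems

### A. The stationary distribution

Call a solution *quiet* if $\limsup(|u|+|v|)\le r_0$, where $r_0>0$ is small and independent of $\epsilon$.

**Lemma 8.** *If $\tau\ne\tau_0$, there is a unique stationary law $\mu_*\in\mathcal P$, and every quiet solution converges to it.*

*Proof.* Freeze $m=-a$ in (1). With $\bar x\equiv-a$, the function $\Phi$ of Lemma 1 is a Lyapunov function. So the frozen equation has an invariant law in $\mathcal P$. Invariance of $\mathbb EY$ forces $\mathbb EX=-a$, so this law is stationary for (1). By (9), every stationary law is quiet. It suffices to show that any two quiet solutions approach each other.

**Step 1: quiet solutions are $O(\delta)$.** By (9), eventually $V=\gamma+O(\delta)$. With $u_1=u+\delta\alpha$ and $\lambda_0=\lambda(\gamma)\neq0$,

$$\begin{aligned}u_1'&=u_1^2-v-\tfrac12\delta\lambda_0u_1-\tfrac13\delta u_1^3+S_1,\\ v'&=u_1+2\delta\tau(V-\gamma)/\gamma^3+S_2,\\ V'&=-2\delta(V-\gamma)/\gamma+S_3,\end{aligned}\qquad S_i=O(\delta^2).\tag{21}$$

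The function $\mathcal E=\frac12-H(u_1,v)+\frac12\delta\lambda_0u_1v$ is comparable to $u_1^2+v^2$, and

$$\mathcal E'=-\delta(\tfrac12\lambda_0+O(r_0))\mathcal E+O(\delta^2\sqrt{\mathcal E}).$$

For either sign of $\lambda_0$, a solution which stays quiet must eventually have $|u_1|+|v|\le C\delta$.

**Step 2: differences of fluctuations.** Drive two quiet solutions by the same noise, and denote differences by $\Delta$. Let $\omega$ be any number larger than $\limsup(|\Delta u|+|\Delta v|+|\Delta V|)$. By (8), $(\Delta\xi,\Delta\eta)$ solves (4) pathwise. At late times,

$$\|Q\|_8\le C,\qquad\|g\|_4\le C\delta(\delta\omega+\|\Delta\xi\|_2).$$

Consider an interval of length $l$ on which $Q$ has mean $\bar Q$. Taking $b=c/\bar Q$ in (5) bounds the homogeneous propagator, in the norm $(y_2^2+\epsilon y_1^2)^{1/2}$, by

$$Ce^{-cl/\bar Q}\le C\bar Q^2/(1+l)^2.$$

Its $L^4$ norm is thus at most $C/(1+l)^2$. By (5) with $b=0$, the forcing on one unit interval contributes at most $C(\int g^2)^{1/2}$. Summing over unit intervals and using Hölder's inequality gives $\limsup\|\Delta\eta\|_2\le C\limsup\|g\|_4$. The second inequality in (5) gives the same bound for $\Delta\xi$. Hence eventually $\|(\Delta\xi,\Delta\eta)\|_2\le C\epsilon\omega$.

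**Step 3: differences of means.** Second moments now differ by $O(\delta\epsilon\omega)$, and third and fourth moments by $O(\epsilon^2\omega)$. The exact equation $\epsilon\dot m=f(m)-n-mD_x-\frac13\mathbb E\xi^3$ gives $\Delta\dot m=O(\omega)$. Subtracting the exact equations behind (11), we get $\Delta e_1,\Delta e_2=O(\epsilon^2\omega)$. The formulas in the proof of Lemma 3 then give $\Delta S_i=O(\delta^2\omega)$.

So eventually $\Delta V=O(\delta\omega)$, and

$$\Delta u'=(p_1-\tfrac12\delta\lambda_0)\Delta u-\Delta v+O(\delta^2\omega),\qquad\Delta v'=\Delta u+O(\delta^2\omega).$$

Here $(p_1,p_2)=O(\delta)$ is the sum of the two vectors $(u_1,v)$. It satisfies $p_1'=-p_2+O(\delta^2)$ and $p_2'=p_1+O(\delta^2)$.

The form $p_1\Delta u^2$ has odd degree, so it averages to zero under simultaneous rotation of $(p_1,p_2)$ and $(\Delta u,\Delta v)$. It is therefore the derivative, along this rotation, of a form $\Pi$ which is linear in $p$ and quadratic in the differences. The function

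$$\mathcal E_1=\Delta u^2+\Delta v^2+\tfrac12\delta\lambda_0\Delta u\Delta v-2\Pi$$

satisfies $\mathcal E_1'=-\frac12\delta\lambda_0\mathcal E_1+O(\delta^2\omega\sqrt{\mathcal E_1})$. Being bounded, it has $\limsup\sqrt{\mathcal E_1}\le C\delta\omega$.

Thus $\limsup(|\Delta u|+|\Delta v|+|\Delta V|)\le C\delta\omega$ for every admissible $\omega$, so this upper limit is zero. Step 2 then gives convergence in $\mathcal W_2$. ∎

### B. From subthreshold oscillations to regular spiking

*Proof of Theorem 1.* By Lemma 8 we need only consider solutions which are not quiet. Such a solution has $H\le1/2-r_1$ at arbitrarily late times, for a fixed small $r_1>0$. Crossing an annulus between two fixed levels of $H$ takes $s$-time at least $c/\delta$. So there are arbitrarily late downcrossings with $H\le1/2-r_1/2$. We take $r\le r_1/8$.

**(a)** Here $\lambda(\gamma)>0$. By Lemma 7(ii) and (13), $F(h,V_j)\ge c$ for $h\le1/2-2r$. Each passage raises $h$ by at least $c\delta$, until it exceeds $1/2-3r$. A return to the level $1/2-r_1$ would require crossing an annulus in which every complete passage raises $H$. This is impossible, so every solution is quiet.

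**No return to the center for $\tau>\tau_0$.** Consider a run of passages with $h^+\ge\delta^3$. It begins either with an arrival or at the downcrossing chosen above. During the run, $\dot V=2-2V/\gamma+o(1)$. After at most $C/\delta$ passages we therefore have $\lambda(V)\le\lambda(\gamma)/2<0$. From then on, (13) gives $F<0$ for $h$ near $1/2$.

Before that, $F\le C(1/2-h)$ shows that $1/2-h$ shrinks by at most a fixed factor. This factor does not depend on $r$. Choosing $r$ small enough, we have $h_j^\pm\le1/2-2r$ forever, and Lemmas 5 and 6 apply to all later passages. The same holds for solutions starting from $\mu^\nu$, whose first passage is an arrival. In particular these do not converge to $\mu_*$.

**(b)** Here $V_j\ge\gamma-C\delta>V_*+c$. Thus $F(h,V_j)\ge c$ for $h$ below some fixed $h_0>0$. By (14), eventually $h_0/2\le h_j^\pm\le1/2-2r$. The bounds on peaks and periods follow from Lemma 5 and (15).

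**(c)** Here $\gamma<V_*<\bar V_2$. Let $\zeta>0$ be small, and suppose $M_j\le-1+\zeta$ for all large $j$. By Lemma 6 and (9), $\dot V=2-2V/\gamma+O(\zeta)$, so eventually $V\le V_*-c$. Then $F\le-c$, and (14) leads to $h_j^+\le-\delta^3$. This produces a peak $2+o(1)$, a contradiction.

Suppose instead that $M_j\ge2-\zeta$ for all large $j$. All late passages are then arrivals. By (18), $V_j$ is eventually close to $\bar V_2>V_*$. So $h_j^+\ge c\delta$ and the oscillation is minor, again a contradiction.

**(d)** Here $\bar V_2<V_*$. Let $V^\circ$ be their midpoint. If $V_j\ge V^\circ$, then

$$V_{j+1}\le V_j-c\,(t_{j+1}-t_j).$$

For $M_j\le-1+\zeta$, this holds because $\dot V\le-c$ on the whole loop. For larger $M_j$ it follows from (18), since $R_M(\bar V_2)\le\bar V_2$ and the slope of $R_M$ is at most $1-c$.

If $V_j\le V^\circ$, then $V_{j+1}\le V^\circ+o(1)$. So eventually $V_j\le V_*-c$ and $F\le-c$. By (14) and Lemma 5(i), $h_j^+\le-c\delta$ for all large $j$. Lemma 6 gives the peak 2 and the period 3, up to $o(1)$. ∎

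### C. Between the thresholds: chaos of every amplitude

*Proof of Theorem 2.* **The averaged system.** A run of minor oscillations is governed by

$$\frac{dh}{d\theta}=F(h,V),\qquad\frac{dV}{d\theta}=-\Big(\frac{2V}\gamma-2\Big)P(h),\qquad dt=P(h)\,d\theta.\tag{22}$$

Start at $(0,V_0)$ with $V_0>V_*>\gamma$. Near $h=0$, $V\neq V_*$, use $h$ as the independent variable. Since $P$ is integrable by (17), solutions are unique and depend continuously on $V_0$.

In the time $t$, $V$ decreases exponentially towards $\gamma$. The bound $F\le C(1/2-h)$ keeps $h$ below $1/2$. On the level $h$ we have $\max u^2=\frac12\log(1/2h)$. So $\dot h\ge-Ch\log(1/h)$ while $V\ge V_*$, and $h$ is still positive when $V=V_*$. Afterwards $F$ is negative, and $h$ returns to zero at

$$\theta=K(V_0)<\infty,\qquad V=E(V_0)\in(\gamma,V_*).$$

Both functions are continuous. As $V_0\downarrow V_*$, the maximum of $h$ tends to zero, and integrability of $P$ gives $E(V_0)\to V_*$.

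The function $K$ is strictly increasing. Indeed, the orbits of (22) are nested graphs over $V$, and

$$K=\int_{E(V_0)}^{V_0}\frac{dV}{(2V/\gamma-2)P(h)},$$

so it suffices that $P$ decrease in $h$. The shift $y=v-\frac12\log(1/2h)$ turns the unperturbed equation into $y''+g(y)=0$, with $g=(e^{2y}-1)/2$ and with energy decreasing in $h$. By Schaaf's theorem [13], the period of such a center increases with the energy if $g'>0$ and $5g''^2>3g'g'''$. Both conditions hold here.

**Comparison with true solutions.** Let passage $j$ be an arrival, with $V_j$ in a compact subset of $(V_*,\infty)$. By Lemma 5 and (9), as long as $h^+\ge\delta^3$, the pairs $(h_i^-,V_i)$ form an Euler scheme for (22) with step $\delta$. The local errors are $o(\delta)$ in $h$ and $o(\delta P)$ in $V$. The scheme converges where $h\ge\zeta$.

On the initial and final parts, where $h\le\zeta$, the value of $h$ moves monotonically by steps of at least $c\delta$. These parts contribute $O(\zeta)$ to $\theta$, and $O(\int_0^\zeta P)+o(1)$ to $t$ and $V$. So the run ends in bounded time. Moreover, every $i\geq j$ with $h_j^+,\dots,h_{i-1}^+\ge\delta^3$ and $h_i^+\le\delta^{3/2}$ satisfies

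$$\delta(i-j)=K(V_j)+o(1),\qquad V_i=E(V_j)+o(1).\tag{23}$$

**An interval which covers itself.** Let $R^+$ and $R^-$ be the maximum and minimum of $R_M$ over $M\in\mathcal M$. By hypothesis $R^+(V_*)>V_*$. Also $R^+\circ E<\gamma+3$, because $q\le\gamma+3$ on all loops. So $R^+(E(V))-V$ has a first zero in $(V_*,\gamma+3)$. At this zero $R^-(E(V))<V$, by Lemma 7(iii). Slightly to its left we can choose an interval $\mathcal J=[V_a,V_b]$ such that

$$R^-(E(V))<V_a<V_b<R^+(E(V))\qquad\text{for all }V\in\mathcal J.\tag{24}$$

Fix $K(V_a)<c_1<c_2<K(V_b)$.

Solutions starting from $\mu^\nu$ avoid $\mathcal O$. By Lemma 4, all their crossing times, peaks and values $V_j$ depend continuously on $\nu$. Call a compact interval of parameters $\nu$ *good at $j$* if passage $j$ is always an arrival and $V_j$ maps the interval onto $\mathcal J$, endpoints to endpoints.

The initial descent takes time $0.42+o(1)$. By (10), $V_1<1$ for $\nu=0$ and $V_1>\gamma+3$ for $\nu=3\gamma+9$. So some interval is good at 1.

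**Inductive step.** Take an interval good at $j$ and an integer $k\in[c_1/\delta,c_2/\delta]$. Let $b_i$ be the value of $H$ at the downcrossing which ends oscillation $i$. It is continuous in $\nu$. It equals $h_i^+$ when $h_i^+\ge\delta^3$, and is at most $\delta^3$ otherwise.

By (23), at the endpoint with $V_j=V_b$ we have $b_j,\dots,b_{j+k}>\delta^{3/2}$. In particular $M_{j+k}=-1+o(1)$ there. At the other endpoint, $\min_{j\le i<j+k}b_i\le\delta^{3/2}$. Move $\nu$ from the first endpoint until this minimum first equals $\delta^{3/2}$, and let $i$ attain it.

At that parameter, (23) gives $V_{i+1}<V_*-c$. By (14), $h_{i+1}^+\le-c\delta$. This forces $i+1=j+k$ and $M_{j+k}=2+o(1)$.

On the parameter interval just traversed, oscillations $j,\dots,j+k-1$ are minor, while $M_{j+k}$ passes continuously from $-1+o(1)$ to $2+o(1)$. Choose a subinterval on which the range of $M_{j+k}$ is exactly $\mathcal M$. There passage $j+k+1$ is an arrival, and by (18) and (23),

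$$V_{j+k+1}=R_{M_{j+k}}(E(V_j))+o(1).$$

By shrinking $\mathcal J$ beforehand, we may assume that the outer inequalities in (24) are realized by two fixed values of $M\in\mathcal M$ for all $V\in\mathcal J$. Hence $V_{j+k+1}$ takes values on both sides of $\mathcal J$, and a further subinterval is good at $j+k+1$. The nested intervals so obtained have a common point, which realizes the prescribed sequence.

**Entropy.** By Lemma 1, the closure of the forward orbits of all the $\mu^\nu$ is a compact forward-invariant subset of $\mathcal P$. Each block of $k_i+1$ oscillations takes time at most $C$, and admits at least $c/\delta$ choices of $k_i$.

By Lemma 4, two of these solutions which stay sufficiently close have matching crossings and close peaks. The required closeness depends on $\epsilon$ but not on the length of the time interval. Different words of $i$ blocks thus give $(c/\delta)^i$ orbits which are separated within time $Ci$. The entropy is at least $C^{-1}\log(c/\delta)$. ∎

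### D. From intermittent to regular spiking: period adding

*Proof of Theorem 3.* The choice of $\tau$ means that $V_*=\bar V_2-\sigma d$. Put

$$z_0=\sigma-\frac{\rho\,(k+\frac12)}{1-\rho}\in\Big(\frac{k-1}2,\frac k2\Big).$$

Consider an arrival with $V_j=V_*+zd$ and $|z-z_0|\le\zeta$, where $\zeta$ is small and fixed.

By (17), a minor loop with $h$ of order $\delta^2\sqrt L$ takes time $(2+o(1))\sqrt{2\epsilon L}$. It therefore lowers $V$ by $(1+o(1))d$. Induction with Lemma 5(iii) gives, for $0\le i\le k$,

$$V_{j+i}=V_*+(z-i+o(1))\,d,\qquad h_{j+i}^+=\frac{2\tau I(0)}{\gamma^2}\,\delta d\,\Big[(i+1)\Big(z-\frac i2\Big)+o(1)\Big].$$

The bracket is positive for $i<k$ and negative for $i=k$. So exactly $k$ minor oscillations are followed by a spike.

By Lemma 5(ii), the last half of the core lowers $V$ by a further $(\frac12+o(1))d$. By (19), the next arrival has the coordinate

$$\sigma+\rho\,(z-k-\tfrac12-\sigma)+o(1)=z_0+\rho(z-z_0)+o(1).$$

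This again lies within $\zeta$ of $z_0$, so the pattern repeats forever.

As in the preceding proof, some $\mu^\nu$ has its first arrival at $z=z_0$. By Lemma 2 and continuity, the argument applies to all laws in a sufficiently small $\mathcal W_6$-neighborhood of it. ∎

## VI. Discussion and conclusions

Under assumption (2) and for small $\epsilon$, the exact ensemble passes through the states reported in [1], in the reported order: rest, subthreshold oscillations, a window with chaos and period adding, and regular spiking. The threshold $\tau_0$ and the critical coupling 4 agree with the Hopf condition of [1] as $a\to1$. The other two thresholds compare the critical variance $V_*$ with its value $\gamma$ at rest and its value $\bar V_2$ after sustained spiking. In the window between them, the ensemble is narrow enough to fire when at rest, but firing makes it too broad to continue.

Several questions remain open. We do not show that the chaotic sets are attractors. In Theorem 1(b,d) and Theorem 3 we determine the firing pattern, but do not prove convergence to an exactly periodic solution. The return to a stationary state at strong noise lies outside the scaling (2). Finally, the condition $\gamma>1$ excludes the value $\gamma=0.1$ used in most simulations of [1]. At such coupling, individual elements can separate from the bulk, and Lemma 1 would have to be replaced by an estimate of their escape and return.
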